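# The Statistical Price of Ill-Conditioning in Nonconvex Low-Rank Matrix Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a rank-$r$ matrix can be estimated efficiently from a general loss with restricted condition number $K$. The usual error bound for nonconvex methods, including that of Wang, Zhang and Gu, can exceed the minimax rate by a factor $K$. We give a linearly convergent thresholding algorithm that removes this factor under their initialization condition, at every noise level. For an arbitrary initial subspace, its error is the optimal rate plus an explicit price. The price involves only singular directions that are both weak and missed by that subspace. We prove that, up to absolute constants in its definition, this price is unavoidable without exponentially many gradient queries, even for globally smooth and strongly convex losses. In matrix regression, a good initial subspace yields prediction error $O(\nu^2rd/n)$, with a constant independent of the design.

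## 1 Introduction

Many estimators of a rank-$r$ matrix $X^*\in\mathbb R^{d_1\times d_2}$ minimize a sample loss $\mathcal L_n$ by a first-order method with low-rank iterates. Wang, Zhang and Gu (2016) gave a generic analysis of one such method. They assume that the loss is $\mu$-strongly convex and $L$-smooth on low-rank matrices, and that the gradient noise has spectral norm at most $\epsilon$. Let $K=L/\mu$, and let $\sigma_{\min}$ and $\kappa$ be the smallest nonzero singular value and the condition number of $X^*$. Their Theorem 5.8 requires a good initial point and $\epsilon^2\lesssim\mu^2\sigma_{\min}^2/(Kr)$. It asserts that factored gradient descent converges at rate $1-\Omega(1/(\kappa K))$ to squared Frobenius error $O(\kappa r\epsilon^2/\mu^2)$.

Even without $\kappa$, this error need not be optimal when $K$ is large. In matrix regression with noise variance $\nu^2$, the minimax rate is $\nu^2rd/(n\mu)$, whereas $r\epsilon^2/\mu^2$ can be $K$ times larger (Section 3.2). We determine when an efficient algorithm can avoid that loss.

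We measure the noise by a self-normalized level $\omega$. The choice $\omega=\epsilon/\sqrt\mu$ is always valid, and in regression $\omega^2\asymp\nu^2d/n$ is valid for every design. Let $\sigma_i$ be the singular values of $X^*$. Let $\theta_i$ be the distance from its $i$-th left singular vector to a given initial subspace. Define
$$
\mathcal P(\lambda)=\sum_{i:\ \sigma_i\le\lambda}\lambda\theta_i\min\{\lambda\theta_i,\sigma_i\}.\tag{1.1}
$$
Our results are as follows.

1. With $O(K)$ gradients, up to logarithmic factors, we attain squared error $O\big(r\omega^2/\mu+\mathcal P(40\lambda)\big)$, where $\lambda=\omega\sqrt L/\mu$. No signal-to-noise condition is needed.
2. Under the initialization condition of Wang et al., the error is $O(r\omega^2/\mu)$. This is never worse than their bound, and it can be smaller by the factor $\kappa K$.
3. For every prescribed list of singular values and distances, with one distance equal to zero, an algorithm making subexponentially many queries incurs squared error $\frac34\mathcal P(\lambda/30)$ on some instance.

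We use the curvature conditions at rank $r+1$ or higher, whereas Wang et al. state them at rank $r$. Some strengthening is necessary: Proposition 5.9 shows that conditions at rank $r$ alone are insufficient for their theorem, and for every efficient algorithm.

**Notation.** The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$. We set $d=\max\{d_1,d_2\}$. All projectors are orthogonal. The letters $c$ and $C$ denote positive absolute constants. For differentiable $f$, let
$$D_f(Y,X)=f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle .$$

## 2 Related Work

Much of the progress since Wang et al. (2016) concerns convergence. Tong, Ma and Chi (2021) removed $\kappa$ from the local rate under conditions at rank $2r$. Teng Zhang (2024) proved global convergence of projected gradient descent at search rank above $(K-1)^2r/4$. McRae and Zhang (2026) found sharp thresholds for the nonconvex matrix LASSO. Zhang and Zhang (2020) and Eftekhari, Yang and Wakin (2018) showed that an initial point or prior subspaces relax the required isometry condition. Our subject is instead the size of the final error. This question remains open even when the loss is globally strongly convex.

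The closest algorithmic work is Liu and Barber (2020). Their thresholding operators reach the best rank-$r$ loss at rank about $2Kr$, improving the order $K^2r$ of Jain, Tewari and Kar (2014). The extra rank costs a factor $K$ in statistical error. Our partial shrinkage and our descent argument are taken from Liu and Barber. The new step is to apply the shrinkage after a projection determined by the initial subspace, so that $K$ multiplies only what this subspace misses. The projection resembles the sketching step of Halko, Martinsson and Tropp (2011).

It is known that sufficiently large singular values are harmless. Barber and Ha (2018) and Ha, Liu and Barber (2020) give local guarantees for reaching the rank-constrained minimizer when the gradient is small relative to $\mu\sigma_{\min}$. Gui and Gu (2015) obtain oracle rates for large singular values with nonconvex penalties. Our bound also covers weak signals, quantifies how side information helps them, and comes with a matching lower bound. Our outer loop follows the multi-stage idea of Tong Zhang (2010), and our selection rule uses a rank penalty, as in Bunea, She and Wegkamp (2011).

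For sparse regression, Zhang, Wainwright and Jordan (2014) and Lin, Mirrokni and Woodruff (2026) proved worst-case conditioning barriers under complexity assumptions. Our lower bound is unconditional and depends on the individual singular values, but it is set in the oracle model of Nemirovski and Yudin (1983). It uses the standard device of hiding random directions.

## 3 Low-Rank Matrix Estimation

### 3.1 General Problem Setup

Fix a singular value decomposition $X^*=\sum_{i=1}^r\sigma_iu_i^*v_i^{*\top}$, with the $\sigma_i>0$ in any order. We can evaluate a differentiable loss $\mathcal L_n$ and its gradient. We are also given a subspace $S\subseteq\mathbb R^{d_1}$, called the *anchor*, with projector $\Pi$. Put
$$
\theta_i=\|(I-\Pi)u_i^*\|_2,\qquad m=\sum_{i=1}^r\theta_i^2\in[0,r].
$$
Typically $S$ is the column space of an initial estimate. Without an initial estimate we take $S=\{0\}$, so that $m=r$.

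### 3.2 Illustrative Example

In matrix regression we observe $y=\mathcal A(X^*)+\xi$ for a fixed linear map $\mathcal A:\mathbb R^{d_1\times d_2}\to\mathbb R^n$. The entries of $\xi$ are independent and satisfy $\mathbb Ee^{t\xi_j}\le e^{\nu^2t^2/2}$ for all $t$. The loss is $\mathcal L_n(X)=\|y-\mathcal A(X)\|_2^2/(2n)$.

To see the gap, take Gaussian noise, $d_1=d_2=d>r$, $n=d^2$ and $\mathcal A(X)_{jk}=\sqrt{nw_{jk}}\,X_{jk}$. Let $w_{jk}=L$ on the first row and $w_{jk}=\mu$ elsewhere. The first row alone gives $\|\nabla\mathcal L_n(X^*)\|_2^2\gtrsim L\nu^2d/n$ with high probability. Hence
$$r\epsilon^2/\mu^2\gtrsim K\nu^2rd/(n\mu).$$
The minimax rate is $\nu^2rd/(n\mu)$. The upper bound follows from Section 5. For the lower bound, fix a known column space orthogonal to the first coordinate. There remain $rd$ Gaussian means, each observed with variance $\nu^2/(n\mu)$.

## 4 The Proposed Algorithm

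After each gradient step, we keep the part of the matrix whose row space is visible through the anchor. Only the remainder is thresholded.

**Algorithm 1 (Anchored thresholding).** The inputs are $\mathcal L_n$, $L$, an anchor $S$, a rank budget $s\ge\dim S$, a penalty $\tau\ge0$ and an integer $T\ge1$. Set $q=s-\dim S$ and $X^0=0$. For $t=0,\dots,T-1$:

1. Compute $B=X^t-\nabla\mathcal L_n(X^t)/L$ and the projector $P$ onto the row space of $\Pi B$.
2. Write the compact SVD $B(I-P)=\sum_ib_iu_iv_i^\top$, with $b_1\ge b_2\ge\cdots$. Put $b_i=0$ beyond its rank.
3. Set $h=\max\{b_{q+1},\sqrt{8\tau/L}\}$ and $k=\#\{i\le q:b_i\ge h,\ b_i>0\}$.
4. Set $X^{t+1}=BP+\sum_{i\le k}(b_i-h/2)u_iv_i^\top$.

Output the matrix $\widehat X\in\{X^1,\dots,X^T\}$ minimizing $\mathcal L_n(X)+\tau\operatorname{rank}X$.

Every iterate has rank at most $s$. Only the leading $q+1$ singular triples are needed in step 2. The second algorithm adds to the anchor the directions that have already been estimated.

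**Algorithm 2 (Re-anchoring).** Obtain $\widehat X_0$ from Algorithm 1 with anchor $S$, and let $\ell=\lceil\log_{10}(48K)\rceil$. For $j=1,\dots,\ell$, let $S_j$ be the sum of $S$ and the column space of a best rank-$r$ approximation of $\widehat X_{j-1}$. Obtain $\widehat X_j$ from Algorithm 1 with anchor $S_j$. Output $\widehat X_\ell$.

## 5 Main Theory

We use two deterministic conditions on the sample loss. Write $D(X)=D_{\mathcal L_n}(X,X^*)$.

**Condition 5.1 (Restricted strong convexity and smoothness).** For all $X,Y$ of rank at most $s$,
$$
\tfrac\mu2\|Y-X\|_F^2\le D_{\mathcal L_n}(Y,X)\le\tfrac L2\|Y-X\|_F^2 .
$$

**Condition 5.2 (Self-normalized noise).** For all $X$ of rank at most $s$,
$$
|\langle\nabla\mathcal L_n(X^*),X-X^*\rangle|\le\omega\sqrt{2(r+\operatorname{rank}X)\,D(X)} .
$$

We always assume $s\ge r$. If the conditions hold at all ranks, $s$ may be taken arbitrarily large.

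Suppose Condition 5.1 holds and $\|\nabla\mathcal L_n(X^*)\|_2\le\epsilon$. Since $\|X-X^*\|_*\le\sqrt{r+\operatorname{rank}X}\,\|X-X^*\|_F$, Condition 5.2 holds with $\omega=\epsilon/\sqrt\mu$.

As a benchmark, consider a global minimizer $\widetilde X$ of $\mathcal L_n$ over matrices of rank at most $r$. It satisfies $D(\widetilde X)\le\omega\sqrt{4rD(\widetilde X)}$, and therefore $\|\widetilde X-X^*\|_F^2\le8r\omega^2/\mu$.

### 5.1 Results for the Generic Model

**Theorem 5.3 (Anchored thresholding).** Let $p=\dim S$, and suppose Conditions 5.1 and 5.2 hold with $s\ge p+10Km$. Take $\tau\ge\omega^2$ and put $\lambda=\sqrt{L\tau}/\mu$. The output of Algorithm 1 satisfies
$$
\|\widehat X-X^*\|_F^2\le\frac2\mu D(\widehat X)\le\frac{4(r+p)\tau}{\mu}+40\sum_{i=1}^r\lambda\theta_i\min\{\lambda\theta_i,\sigma_i\}+\eta_T,\tag{5.1}
$$
where $\eta_T=2Ke^{-T/(2K)}\|X^*\|_F^2$. If $p\le r$, the right side is at most
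$$(8r+40Km)\,\tau/\mu+\eta_T.\tag{5.2}$$
If instead $\tau=0$, then $\|\widehat X-X^*\|_F^2\le4(r+s)\omega^2/\mu+\eta_T$ for every $\omega$.

**Remark 5.4.** The initialization condition in Theorem 5.8 of Wang et al., read with the constants $\mu,L$, implies
$$\|U^0-U^*O\|_F^2\le\sigma_{\min}/(10K)$$
for some orthogonal $O$, where $U^*$ has columns $\sqrt{\sigma_i}u_i^*$. Take $S=\operatorname{col}(U^0)$. Then $\sigma_{\min}m\le\|(I-\Pi)U^*\|_F^2\le\sigma_{\min}/(10K)$, so $s=r+1$ suffices. With $\tau=0$ we obtain squared error $12r\omega^2/\mu+\eta_T$ without knowing the noise level. Neither $\kappa$ nor a restriction on the noise appears. With $s=2r$, the same bound holds whenever $m\le r/(10K)$.

**Theorem 5.5 (Re-anchoring).** Let $\dim S\le r$, and suppose Conditions 5.1 and 5.2 hold with $s\ge2r+10Km$. With $\tau\ge\omega^2$ and $\lambda=\sqrt{L\tau}/\mu$, the output $\widehat X$ of Algorithm 2 satisfies
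$$
\|\widehat X-X^*\|_F^2\le\frac2\mu D(\widehat X)\le\frac{15r\tau}{\mu}+2\mathcal P(40\lambda)+2\eta_T .
$$

**Remark 5.6.** Note that $\lambda^2=K\tau/\mu$. Direction $i$ therefore contributes only $O(\tau/\mu)$ in each of three cases:

- it is strong, meaning $\sigma_i>40\lambda$;
- it is nearly anchored, meaning $\theta_i^2\lesssim1/K$;
- its unanchored part is negligible, meaning $\sigma_i\theta_i\lesssim\lambda/K$.

The remaining directions must be paid for. In the lower bounds, a *query* returns the value and gradient of the loss at a matrix of any rank. Algorithms may be randomized and computationally unbounded. They may know $S$ and all scalar parameters.

**Theorem 5.7 (Lower bound).** Let $K=L/\mu\ge10$, $r\ge2$, $\omega>0$ and $\lambda=\omega\sqrt L/\mu$. Prescribe any $\sigma_i>0$ and $\theta_i\in[0,1]$ for $i<r$. Set $\theta_r=0$, so that $\mathcal P$ does not depend on $\sigma_r$, and suppose $\mathcal P(\lambda/30)>0$. Let $d_1=d_2=d$ be sufficiently large.

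For every algorithm making at most $\exp(cd/(rK)^2)$ queries, there is an instance with these parameters and $\dim S=r$ that satisfies Conditions 5.1 and 5.2 **at every rank**, and on which
$$
\|\widehat X-X^*\|_F^2\ge\tfrac34\,\mathcal P(\lambda/30)
$$
with probability at least $0.9$.

**Remark 5.8.** The term $r\omega^2/\mu$ is also necessary in the worst case. The loss $\frac\mu2\|X\|_F^2$ satisfies both conditions for each of the two targets $X^*=\pm(\omega/\sqrt\mu)\Pi$, where $\dim S=r$. These targets are at distance $2\omega\sqrt{r/\mu}$.

Now take $\sigma_i=\lambda/30$ and $\theta_i^2=m/r$ for $i<r$ in Theorem 5.7, and compare with (5.2). Over instances with $\sum_i\theta_i^2\le m$ and $s\ge r+10Km$, the best squared error attainable with subexponentially many queries is
$$
\Theta\big((r+Km)\,\omega^2/\mu\big).
$$
With unlimited queries it is $\Theta(r\omega^2/\mu)$.

Finally, the spare rank in Remark 5.4 cannot be dropped.

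**Proposition 5.9.** There is an absolute constant $K_0$ with the following property. Let $r\ge1$ and $0<\theta\le1/\sqrt2$, and let $d_1=d_2=d$ be sufficiently large. There is a family of instances with $\nabla\mathcal L_n(X^*)=0$ and all $\theta_i=\theta$, satisfying Condition 5.1 with $s=r$, $\mu=1$ and $L=K_0$. The family has a common initial matrix $X_0$ with column space $S$ and $\|X_0-X^*\|_F=1$. Every algorithm making at most $\exp(cd/r^2)$ queries has, on some instance, squared error at least $3/4$ with probability at least $0.9$.

The proof also gives fixed points of factored gradient descent at arbitrarily small relative distance from $X^*$. Thus Theorem 5.8 of Wang et al. does not hold under rank-$r$ conditions alone. Its proof uses global smoothness, through their Lemma E.4.

### 5.2 Results for Matrix Regression

**Corollary 5.10.** There is an absolute constant $C_0$ such that, for every design $\mathcal A$, Condition 5.2 holds at every rank with $\omega^2=C_0\nu^2d/n$, with probability at least $1-4e^{-d}$.

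Suppose also that $\dim S\le r$ and that Condition 5.1 holds with $s\ge r+10Km$. Take $\tau=\omega^2>0$ and $T\ge2K\log(2+4L\|X^*\|_F^2/\tau)$. On the same event, Algorithm 1 satisfies
$$
\mu\|\widehat X-X^*\|_F^2\le\frac1n\|\mathcal A(\widehat X-X^*)\|_2^2\le C\,\frac{\nu^2(r+Km)\,d}{n}.
$$
If $s\ge2r+10Km$, Algorithm 2 satisfies this bound with $m$ replaced by $\sum_{i:\sigma_i\le40\lambda}\theta_i^2$.

In particular, $m\lesssim r/K$ gives the minimax rate of Section 3.2, with a constant independent of $K$ and $\kappa$.

## 6 Conclusions

We identified the statistical price of efficient low-rank estimation under a general ill-conditioned loss. The price is $\mathcal P(\lambda)$ with $\lambda\asymp\omega\sqrt L/\mu$, and it is negligible under the initialization condition of Wang et al.

Two limitations remain. The lower bound uses nonquadratic losses, so it does not establish hardness for least squares with Gaussian noise. Also, we do not treat losses whose curvature holds only under incoherence constraints, as in matrix completion.

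## A Proofs of the Main Theory

The lemmas stated in this section are proved in Appendix C.

### A.1 Proof of Theorem 5.3

**Lemma A.1.** Consider one step of Algorithm 1, with result $X^+$. For any matrix $Y$ and any projector $Q$ on $\mathbb R^{d_1}$, put $m_Q=\|(I-\Pi)Q\|_F^2$. Then
$$
\langle B-X^+,Y-X^+\rangle\le h\sqrt{m_Q}\,\|Y-X^+\|_F+h\|(I-\Pi)(I-Q)Y\|_*-\frac{h^2}4(k-m_Q).
$$

*Proof of Theorem 5.3.* For now let $\tau\ge0$ be arbitrary. Write
$$e_t=\|X^t-X^*\|_F,\qquad\mathcal Q=\sum_i\lambda\theta_i\min\{\lambda\theta_i,\sigma_i\}.$$
Apply smoothness from $X^t$ to $X^{t+1}$, and strong convexity from $X^t$ to $X^*$. Since $\nabla\mathcal L_n(X^t)=L(X^t-B)$,
$$
\begin{aligned}
\mathcal L_n(X^{t+1})-\mathcal L_n(X^*)&\le L\langle X^t-B,X^{t+1}-X^*\rangle+\tfrac L2\|X^{t+1}-X^t\|_F^2-\tfrac\mu2e_t^2\\
&=\tfrac{L-\mu}2e_t^2-\tfrac L2e_{t+1}^2+I_t,
\end{aligned}\tag{A.1}
$$
where $I_t=L\langle B-X^{t+1},X^*-X^{t+1}\rangle$.

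We have $Lh\sqrt{m_Q}\,e_{t+1}\le\frac\mu4e_{t+1}^2+KLh^2m_Q$ and $K+\frac14\le\frac{10}8K$. Lemma A.1 therefore gives
$$
I_t\le\tfrac\mu4e_{t+1}^2+\tfrac{Lh^2}8(10Km_Q-2k)+Lh\|(I-\Pi)(I-Q)X^*\|_* .\tag{A.2}
$$

**Case 1: $h>\sqrt{8\tau/L}$.** Then $h=b_{q+1}>0$, so $k=q\ge10Km$. Let $Q$ project onto $\operatorname{col}(X^*)$. Then $m_Q=m$ and the last term of (A.2) vanishes. The middle term is at most $-Lh^2k/8\le-\tau k$.

**Case 2: $h=\sqrt{8\tau/L}$.** Let $Q$ project onto the span of those $u_i^*$ with $\sigma_i\ge\lambda\theta_i$. We have $K\tau=\mu\lambda^2$ and $Lh=\sqrt8\,\mu\lambda$. The last two terms of (A.2) are therefore at most
$$
10\mu\sum_{\sigma_i\ge\lambda\theta_i}\lambda^2\theta_i^2+\sqrt8\,\mu\sum_{\sigma_i<\lambda\theta_i}\lambda\theta_i\sigma_i-2\tau k\le10\mu\mathcal Q-\tau k .
$$

In both cases, $I_t\le\frac\mu4e_{t+1}^2+10\mu\mathcal Q-\tau k$. Define
$$G=\mathcal L_n(\widehat X)+\tau\operatorname{rank}\widehat X-\mathcal L_n(X^*)-\tau p-10\mu\mathcal Q .$$
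Since $\operatorname{rank}X^{t+1}\le p+k$, the selection rule and (A.1) imply
$$
G\le\tfrac{L-\mu}2e_t^2-\tfrac{L-\mu/2}2e_{t+1}^2\qquad(0\le t<T).
$$
If $G>0$, then $e_{t+1}^2\le(1-\frac1{2K})e_t^2$ for all $t<T$, and $G\le\frac{L-\mu}2e_{T-1}^2$. Whatever the sign of $G$, it follows that
$$
G\le\tfrac L2e^{-T/(2K)}\|X^*\|_F^2=\tfrac\mu4\eta_T.\tag{A.3}
$$

On the other hand, Condition 5.2 and Young's inequality give
$$
\mathcal L_n(\widehat X)-\mathcal L_n(X^*)\ge\tfrac12D(\widehat X)-\omega^2(r+\operatorname{rank}\widehat X).
$$
Combining this with (A.3),
$$
\tfrac12D(\widehat X)\le\omega^2r+(\omega^2-\tau)\operatorname{rank}\widehat X+\tau p+10\mu\mathcal Q+\tfrac\mu4\eta_T .
$$
Multiply by $4/\mu$. For $\tau\ge\omega^2$ this gives (5.1), and $\mathcal Q\le K\tau m/\mu$ gives (5.2). For $\tau=0$ we have $\mathcal Q=0$ and $\operatorname{rank}\widehat X\le s$, which gives the last claim. ∎

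### A.2 Proof of Theorem 5.5

Let $E_j=2D(\widehat X_j)/\mu$. Let $\Pi_j$ and $\theta_{ij}$ be the projector and the distances for the anchor $S_j$. Since $S\subseteq S_j$, we have $\theta_{ij}\le\theta_i$. Also $\dim S_j\le2r$, so Theorem 5.3 applies at every stage.

The space $S_j$ contains the columns of a best rank-$r$ approximation $Y$ of $\widehat X_{j-1}$. Hence
$$
\sum_i\sigma_i^2\theta_{ij}^2=\|(I-\Pi_j)X^*\|_F^2\le\|X^*-Y\|_F^2\le4\|X^*-\widehat X_{j-1}\|_F^2\le4E_{j-1}.
$$
In (5.1), the indices with $\sigma_i>40\lambda$ thus contribute at most $\frac1{40}\sum_i\sigma_i^2\theta_{ij}^2\le E_{j-1}/10$. The other indices contribute at most $\mathcal P(40\lambda)$. Therefore
$$
E_j\le12r\tau/\mu+\mathcal P(40\lambda)+\eta_T+E_{j-1}/10 .
$$
By (5.2), $E_0\le48Kr\tau/\mu+\eta_T$. Since $10^\ell\ge48K$, iterating gives
$$
E_\ell\le\tfrac{10}9\big(12r\tau/\mu+\mathcal P(40\lambda)+\eta_T\big)+r\tau/\mu ,
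$$
which implies the claim. ∎

### A.3 Proof of Theorem 5.7

Both lower bounds use the following setting. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis and $S=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_r)$. Let $J$ project onto the last $d-2r$ coordinates, and let $w_1,\dots,w_r$ be a uniformly random orthonormal family in the range of $J$.

The target is $X_0+\Delta$. Here $X_0$ is deterministic with $JX_0=X_0J=0$, and
$$
\Delta=\sum_{i=1}^r\big(a_iw_i\mathbf e_i^\top+a_i'\mathbf e_iw_i^\top+a_i''w_iw_i^\top\big),\qquad\|\Delta\|_F=1,\tag{A.4}
$$
with deterministic coefficients. For a matrix $X$, write
$$Z=X-X_0,\qquad Z_\perp=Z-\langle Z,\Delta\rangle\Delta,\qquad N(Z)=\sqrt{1+\|Z\|_F^2}.$$

**Lemma A.2.** Let $0<\delta\le1/2$. Suppose the loss agrees with a deterministic function $f_0$ on the open set $\{X:\langle Z,\Delta\rangle<\delta N(Z)\}$. Let $d$ be sufficiently large. For every algorithm making at most $\exp(cd\delta^2/r^2)$ queries, there is a choice of the $w_i$ for which $\|\widehat X-X_0-\Delta\|_F^2\ge3/4$ with probability at least $0.9$.

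The next function has large curvature transverse to $\Delta$, but it does not reveal $\Delta$ on the set above.

**Lemma A.3.** For $\Lambda\ge5$, define
$$
\rho(Z)=\tfrac32\|Z\|_F^2+\min_{0\le t\le1}\Big\{\tfrac\Lambda2\|Z-t\Delta\|_F^2+tN(Z)\Big\}.
$$

1. The function $\rho$ is continuously differentiable, and $0\le D_\rho(Z',Z)\le\frac{\Lambda+4}2\|Z'-Z\|_F^2$ for all $Z,Z'$.
2. If $\langle Z,\Delta\rangle\le N(Z)/\Lambda$, then $\rho(Z)=\frac{\Lambda+3}2\|Z\|_F^2$ and $\nabla\rho(Z)=(\Lambda+3)Z$.
3. We have $\rho(\Delta)<3$ and $\nabla\rho(\Delta)=a\Delta$, where $a=3+3/\sqrt2-1/\Lambda\in(0,6)$. Moreover, $D_\rho(Z,\Delta)\ge\frac\Lambda2\|Z_\perp\|_F^2$.

*Proof of Theorem 5.7.* Put $\lambda'=\lambda/30$ and $\mathcal P=\mathcal P(\lambda')$. Let $\mathcal I=\{i<r:\sigma_i\le\lambda'\}$ and $\delta_i=\min\{\lambda'\theta_i,\sigma_i\}$.

**The target.** For $i\in\mathcal I$, take
$$
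u_i^*=\sqrt{1-\theta_i^2}\,\mathbf e_i+\theta_iw_i,\qquad v_i^*=\sqrt{1-\delta_i^2/\sigma_i^2}\,\mathbf e_i+(\delta_i/\sigma_i)w_i .
$$
For the other $i<r$, take $u_i^*=\sqrt{1-\theta_i^2}\,\mathbf e_i+\theta_i\mathbf e_{r+i}$ and $v_i^*=\mathbf e_i$. Finally, take $\sigma_r=\sqrt{\mathcal P}$, $u_r^*=\mathbf e_r$ and $v_r^*=w_r$. This defines an SVD with the prescribed parameters.

Write $X^*=R(X_0+\Delta)$, where $RX_0=(I-J)X^*(I-J)$, $R>0$ and $\|\Delta\|_F=1$. Then $R$ and $X_0$ are deterministic, and $\Delta$ has the form (A.4).

For $i\in\mathcal I$ we have $\sigma_i\theta_i\le\delta_i$. This index contributes at most $\sigma_i^2\theta_i^2+\delta_i^2\le2\lambda'\theta_i\delta_i$ to $R^2$. Index $r$ contributes $\mathcal P$, and the others contribute nothing. Thus
$$
\mathcal P\le R^2\le3\mathcal P,\qquad\beta:=\langle J,\Delta\rangle=\frac1R\sum_{i\in\mathcal I}\theta_i\delta_i=\frac{\mathcal P}{\lambda'R}\ge\frac R{3\lambda'} .
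$$

**The loss.** Take $\Lambda=K-5\ge K/2$ and $\gamma=(a+1)/\beta\le21\lambda'/R$. Define
$$
f(X)=\rho(Z)+\tfrac12\|Z\|_F^2-\gamma\langle J,Z\rangle,\qquad\mathcal L_n(X)=\mu R^2f(X/R).
$$
By Lemma A.3(1), Condition 5.1 holds at every rank.

**The noise level.** The matrix $W=\nabla f(X_0+\Delta)=(a+1)\Delta-\gamma J$ is orthogonal to $\Delta$. Consequently,
$$\langle W,Z-\Delta\rangle=-\gamma\operatorname{tr}(JZ_\perp J).$$
The matrix $JZ_\perp J=JXJ-\langle Z,\Delta\rangle J\Delta J$ has rank at most $r+\operatorname{rank}X$. By Lemma A.3(3),
$$
|\langle W,Z-\Delta\rangle|\le\gamma\sqrt{r+\operatorname{rank}X}\,\|Z_\perp\|_F\le\frac\gamma{\sqrt\Lambda}\sqrt{2(r+\operatorname{rank}X)\,D_f(X,X_0+\Delta)} .
$$
After rescaling, $\mathcal L_n$ satisfies Condition 5.2 at every rank with constant
$$
\sqrt\mu R\gamma/\sqrt\Lambda\le21\sqrt2\,\lambda'\mu/\sqrt L\le\omega .
$$

**The error.** By Lemma A.3(2), $f$ equals the deterministic function $\frac{\Lambda+4}2\|Z\|_F^2-\gamma\langle J,Z\rangle$ whenever $\langle Z,\Delta\rangle<N(Z)/K$. Apply Lemma A.2 with $\delta=1/K$ and rescale. The squared error is at least $\frac34R^2\ge\frac34\mathcal P$. ∎

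### A.4 Proof of Proposition 5.9

Let $u_i^*=\sqrt{1-\theta^2}\,\mathbf e_i+\theta w_i$ and $X^*=\sigma\sum_iu_i^*u_i^{*\top}$, where $\sigma^2r\theta^2(2-\theta^2)=1$. Put $\sigma_0=\sigma(1-\theta^2)$ and $X_0=\sigma_0\Pi$. Then $\Delta=X^*-X_0$ satisfies (A.4). With $\beta=\langle J,\Delta\rangle=\sigma r\theta^2$, we have
$$\beta\sigma_0=(1-\theta^2)/(2-\theta^2)\ge1/3.$$
Set $\gamma=6/\beta\le18\sigma_0$.

**A trace bound.** Let $X,X'$ have rank at most $r$. Let $P_X$ project onto the column space of $X$, and $Q_{X'}$ onto the row space of $X'$. Then
$$
\|P_XJ\|_F^2\le r-\operatorname{tr}(P_X\Pi)=\|(I-P_X)\Pi\|_F^2\le\|Z\|_F^2/\sigma_0^2 .
$$
Similarly, $\|JQ_{X'}\|_F\le\|Z'\|_F/\sigma_0$. Since $X'-X=P_X(X'-X)+(I-P_X)(X'-X)Q_{X'}$, we obtain
$$
\gamma|\langle J,X'-X\rangle|\le18(\|Z\|_F+\|Z'\|_F)\|X'-X\|_F .\tag{A.5}
$$
Taking $X'=X_0$ gives $\gamma|\langle J,Z\rangle|\le18\|Z\|_F^2$.

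**The loss.** Let $\psi(z)=\max_{0\le t\le1}(tz-t^2/2)$. This function is convex and nondecreasing, vanishes for $z\le0$, and equals $z-\frac12$ for $z\ge1$. With $\Lambda=100$, set
$$
g(X)=\rho(Z)+\langle Z,\Delta\rangle+2-\gamma\langle J,Z\rangle,\qquad f(X)=\tfrac12\|Z-\Delta\|_F^2+\psi(g(X)).
$$
Since $g$ is convex, $f$ is $1$-strongly convex. Since $g(X^*)<3+1+2-6=0$, we have $\nabla f(X^*)=0$.

**Restricted smoothness.** Let $\operatorname{rank}X\le r$ and $x=\|Z\|_F\ge3$. Then
$$g(X)\ge50(x-1)^2-x+2-18x^2>1.$$
For $X,X'$ of rank at most $r$, put $e=\|X'-X\|_F$. We have
$$
D_f(X',X)=\tfrac12e^2+\psi'(g(X))D_\rho(Z',Z)+D_\psi(g(X'),g(X)).
$$
The first two terms total at most $53e^2$. The last term vanishes if both values of $g$ are at least $1$.

Otherwise $\min\{\|Z\|_F,\|Z'\|_F\}\le3$. Lemma A.3 shows that $\nabla\rho$ is $104$-Lipschitz with $\nabla\rho(0)=0$. Together with (A.5), this gives $\zeta:=|g(X')-g(X)|\le C(e+e^2)$. The last term is then at most $\min\{\zeta^2/2,\zeta\}$, which is bounded by an absolute constant times $e^2$. This proves Condition 5.1 at rank $r$ with an absolute constant $K_0$.

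**Hiding the target.** Suppose $\operatorname{rank}X\le r$ and $\langle Z,\Delta\rangle\le N(Z)/100$. With $x=\|Z\|_F$, we have $g(X)\ge33x^2-x+2>1$. At such points, $f$ has the same value and gradient as
$$f_0(X)=52\|Z\|_F^2+2-\gamma\langle J,Z\rangle .$$
Choose a smooth function $\chi$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Define
$$
\mathcal L_n=f_0+\chi\big(100\langle Z,\Delta\rangle/N(Z)\big)\,(f-f_0).
$$
Then $\mathcal L_n$ and $f$ have the same values and gradients at all matrices of rank at most $r$. Lemma A.2 applies with $\delta=1/200$, which proves the proposition. ∎

For the assertion following the proposition, use the strongly convex loss $f$ and $U^0=V^0=\sqrt{\sigma_0}\,[\mathbf e_1,\dots,\mathbf e_r]$. The squared factor distance to the target is at most $2r\theta^2\sigma_{\min}$, and $\theta$ may be arbitrarily small. The factors are balanced, and $\nabla f(X_0)=-\gamma J$ annihilates them. Factored gradient descent therefore never moves.

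## B Proof for Matrix Regression

*Proof of Corollary 5.10.* For $k\ge1$, let
$$
\mathcal T_k=\big\{\mathcal A(M)/\|\mathcal A(M)\|_2:\ \operatorname{rank}M\le k,\ \mathcal A(M)\ne0\big\}.
$$
We bound its covering numbers independently of $\mathcal A$, using three standard results.

- If a class consists of the sets $\{x:F(x,\alpha)>0\}$, where $F(x,\cdot)$ is a polynomial of degree at most two in $v$ real parameters, then its VC dimension is at most $Cv$ (Warren, 1968; Goldberg and Jerrum, 1995).
- In a class of VC dimension $v\ge1$, a family whose pairwise symmetric differences have probability at least $\delta\in(0,1)$ has at most $(C/\delta)^{Cv}$ members (Haussler, 1995).
- If a subset $\mathcal T$ of the unit sphere has covering numbers at most $(C/\delta)^v$ for $\delta\le1$, then $\sup_{z\in\mathcal T}|\langle\xi,z\rangle|\le C\nu(\sqrt v+u)$ with probability at least $1-2e^{-u^2}$. This is Dudley's inequality (Vershynin, 2018, Theorem 8.1.6).

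Associate with $z\in\mathcal T_k$ the halfspace $\{x:\langle x,z\rangle>0\}$. Writing $M=UV^\top$ shows that these halfspaces have VC dimension at most $Ckd$. Under the standard Gaussian measure, the halfspaces of $z$ and $z'$ differ with probability $\angle(z,z')/\pi\ge\|z-z'\|_2/\pi$. Hence $\mathcal T_k$ has covering numbers at most $(C/\delta)^{Ckd}$.

Take $u^2=kd$ and a union bound over $k$. With probability at least $1-4e^{-d}$,
$$
|\langle\xi,\mathcal A(M)\rangle|\le C\nu\sqrt{d\operatorname{rank}M}\;\|\mathcal A(M)\|_2\qquad\text{for all }M .
$$
For $M=X-X^*$, we have $\langle\nabla\mathcal L_n(X^*),M\rangle=-\langle\xi,\mathcal A(M)\rangle/n$ and $2D(X)=\|\mathcal A(M)\|_2^2/n$. This proves Condition 5.2.

The choice of $T$ gives $2\eta_T\le\tau/\mu$. The error bounds now follow from (5.2) and Theorem 5.5. ∎

## C Proofs of Technical Lemmas

### C.1 Proof of Lemma A.1

If $h=0$, then $X^+=B$ and the claim is trivial. Otherwise
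$$B-X^+=h\Gamma,\qquad\Gamma=\sum_i\gamma_iu_iv_i^\top,$$
where $\gamma_i=\frac12$ for $i\le k$ and $\gamma_i=b_i/h\le1$ for $i>k$.

Since $\Pi B(I-P)=0$, we have $\Pi u_i=0$. Also $Pv_i=0$. The numbers $c_i=\|Qu_i\|_2^2\in[0,1]$ therefore satisfy
$$\sum_ic_i\le\operatorname{tr}(Q(I-\Pi))=m_Q.$$
Decompose
$$
\langle\Gamma,Y-X^+\rangle=\langle Q\Gamma,Y-X^+\rangle+\langle\Gamma,(I-Q)Y\rangle-\langle\Gamma,(I-Q)X^+\rangle .
$$
For the first term, use Cauchy–Schwarz and $\|Q\Gamma\|_F^2=\sum_i\gamma_i^2c_i\le m_Q$.

The second term is at most $\|(I-\Pi)(I-Q)Y\|_*$, because $\Gamma=(I-\Pi)\Gamma$ and $\|\Gamma\|_2\le1$.

For the third term, $X^+v_i=(b_i-h/2)u_i$ when $i\le k$, and $X^+v_i=0$ otherwise. Hence
$$
\langle\Gamma,(I-Q)X^+\rangle=\tfrac12\sum_{i\le k}(b_i-h/2)(1-c_i)\ge\tfrac h4(k-m_Q).
$$
Combine the three bounds and multiply by $h$. ∎

### C.2 Proof of Lemma A.2

Fix $M$ with $\|M\|_F=1$. The coefficients in (A.4) are at most one in absolute value. So $\langle M,\Delta\rangle$ is a sum of $r$ terms, where the $i$-th is a $4$-Lipschitz function of the uniform unit vector $w_i$. The mean of each term is at most
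$$|\operatorname{tr}(JM)|/(d-2r)\le(d-2r)^{-1/2}$$
in absolute value. Concentration on the sphere (Vershynin, 2018, Theorem 5.1.4) and a union bound give, for large $d$,
$$
\mathbb P(\langle M,\Delta\rangle>\delta)\le\exp(-2cd\delta^2/r^2).
$$

Run the algorithm on $f_0$. Its queries and output are independent of the $w_i$. By a union bound, with probability at least $0.9$ they all satisfy
$$\langle Z,\Delta\rangle\le\delta\|Z\|_F<\delta N(Z).$$
On this event, induction on the queries shows that the run on the actual loss is identical. Its output satisfies
$$
\|Z-\Delta\|_F^2\ge\|Z\|_F^2-2\delta\|Z\|_F+1\ge1-\delta^2\ge\tfrac34 .
$$
Averaging over the $w_i$ gives a fixed choice with the required property. ∎

### C.3 Proof of Lemma A.3

Let $\psi$ be as in Section A.4, so that $\psi'(z)=\min\{1,\max\{z,0\}\}$. Put $\phi(Z)=\langle Z,\Delta\rangle-N(Z)/\Lambda$. Expanding the square gives
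$$
\rho(Z)=\tfrac{\Lambda+3}2\|Z\|_F^2-\Lambda\psi(\phi(Z)),\qquad\nabla\rho(Z)=(\Lambda+3)Z-\psi'(\phi(Z))\Big(\Lambda\Delta-\frac Z{N(Z)}\Big).
$$
This proves differentiability and part 2.

For part 1, put $e=\|Z'-Z\|_F$. The function $N$ is convex, $1$-Lipschitz and $1$-smooth. Therefore
$$
D_{\psi\circ\phi}(Z',Z)=D_\psi(\phi(Z'),\phi(Z))+\psi'(\phi(Z))D_\phi(Z',Z)\in\Big[-\frac{e^2}{2\Lambda},\ \Big(1+\frac1\Lambda\Big)^2\frac{e^2}2\Big].
$$
Part 1 follows because $\Lambda(1+1/\Lambda)^2\le\Lambda+3$.

For part 3, the choice $t=1$ gives $\rho(\Delta)\le\frac32+\sqrt2<3$. Substituting $\phi(\Delta)=1-\sqrt2/\Lambda$ in the gradient formula gives $\nabla\rho(\Delta)=a\Delta$.

Finally, write $Z=z\Delta+Z_\perp$. Since $N(Z)\ge N(z\Delta)$, the definition of $\rho$ gives $\rho(Z)\ge\rho(z\Delta)+\frac\Lambda2\|Z_\perp\|_F^2$. The gradient $\nabla\rho(\Delta)$ is orthogonal to $Z_\perp$, so
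$$
D_\rho(Z,\Delta)\ge D_\rho(z\Delta,\Delta)+\tfrac\Lambda2\|Z_\perp\|_F^2\ge\tfrac\Lambda2\|Z_\perp\|_F^2 .\qquad∎
$$
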